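# How Fast Can the Accordion Effect Die Out? Sharp Rates and Message Sizes for Platoons with Relayed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader information controller makes the sensitivity matrix of a platoon diagonal, so that a maneuver of the leader perturbs only the first gap. We ask how close to diagonal this matrix can be, uniformly in the platoon length $n$, when a message takes time $\theta>0$ to pass from one vehicle to the next. The vehicles are double integrators with actuation delay at least $\theta$ and time headway $h>\theta$. The controllers are unidirectional, linear and time-invariant, and may be non-identical and infinite-dimensional. We prove that the best geometric decay rate is exactly $(\theta/h)e^{1-\theta/h}$ per vehicle. We also find the number of scalar signals per link needed for decay of the form $\exp(-c\ell^a)$ at distance $\ell$ from the diagonal. One signal suffices for $a<1/3$. The number has order $\log^* n$ for $a=1/3$, order $\log\log n$ for $1/3<a<1$, and order $\log n$ for $a=1$.

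## I. Introduction

Much of the theory of platooning concerns string stability, the requirement that disturbances should not grow along the formation. It fails for identical predecessor-following controllers with constant spacing [2], and related obstructions persist for heterogeneous controllers with limited communication range [3]. It can be restored by a time headway, and Cooperative Adaptive Cruise Control (CACC) reduces the headway needed by transmitting each vehicle's control signal to its successor [4].

Sabău, Oară, Warnick and Jadbabaie [1] set a more ambitious goal. Their *leader information controllers* make the sensitivity matrix $S=(I+GK)^{-1}$ diagonal. A disturbance then affects only the adjacent gaps, which eliminates the accordion effect. With instantaneous communication, one signal per link achieves this. They also propose a synchronization mechanism for communication delays, and conclude that information from further predecessors is not needed.

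When messages are relayed from vehicle to vehicle, however, their latencies add up. We show that $S$ can then be diagonal only at the price of a gain that grows quadratically with $n$. This raises two questions. How quickly can the entries of $S$ decay away from the diagonal? How many signals must the vehicles exchange to obtain a given decay?

### A. Contributions of This Paper

We answer both questions for unidirectional linear time-invariant (LTI) controllers and the delayed double integrator model of [1]. We assume that the actuation delay is at least the link latency $\theta$, and that $h>\theta$.

- The optimal geometric rate is $\rho_\star=(\theta/h)e^{1-\theta/h}$, and it is attained. It does not depend on the actuation delay.
- The one-signal architecture of [1], with a new feedforward filter, attains decay $\exp(-c\ell^a)$ for every $a<1/3$.
- No bounded number of signals attains $a=1/3$, even if every vehicle has its own controller tuned to $n$.
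- For each $a\in[1/3,1]$ we determine the number of signals needed, up to a constant factor.

### B. Paper Organization

Sections II and III give the notation and the problem. Section IV states the results. Section V proves the lower bounds and Section VI constructs the controllers. Section VII discusses related work, Section VIII gives numerical values, and Section IX concludes.

## II. Preliminaries and General Framework

### A. Basic Notation

All transfer functions are real on the real axis. A transfer function is *proper* if it is analytic and bounded on some right half-plane. It is *stable* if it belongs to $\mathcal H_\infty$ of the open right half-plane $\mathbb C_+$, whose norm we write as $\|\cdot\|$.

We say that $f$ *has delay* $\tau$ if $e^{\tau s}f$ is proper. If $f$ is also stable, then $e^{\tau s}f$ is bounded on $\mathbb C_+$ and has the same boundary modulus as $f$. Hence
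$$|f(s)|\le \|f\|\,e^{-\tau\operatorname{Re}s},\qquad s\in\mathbb C_+. \tag{1}$$

The *cut block* of a matrix $X$ at $v$ is $[X_{kj}]_{k>v\ge j}$. Ranks are taken over the field of meromorphic functions. The iterated logarithm $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most $1$. The letters $C,c$ denote positive constants that may change from line to line. They do not depend on $n$ or on running indices.

### B. Three Facts from Function Theory

**(F1) Poisson inequality** [5]. If $\|f\|\le1$ and $0<\xi<\operatorname{Re}s$, then
$$\log|f(s)|\le\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s-\xi}{|s-\xi-\mathrm i\omega|^2}\log|f(\xi+\mathrm i\omega)|\,d\omega .$$

**(F2) Three circles.** Let $\mathbb D\subset\mathbb C_+$ be a closed disc with real center. There is a constant $C$ such that, if $\|f\|\le1$, $s\in\mathbb C_+$ and $|s|\le1$, then
$$\log\max_{\mathbb D}|f|\ge \frac{C}{\operatorname{Re}s}\log|f(s)| .$$
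This is Hadamard's theorem in a variable $\zeta=(s-s_*)/(s+s_*)$ that centers $\mathbb D$, combined with $-\log|\zeta|\ge c\operatorname{Re}s$.

**(F3) Beurling–Lax theorem** [6]. A closed subspace of $\mathcal H_2^{1\times v}$ that is invariant under multiplication by $\mathcal H_\infty$ equals $\mathcal H_2^{1\times d}\Theta$, where $\Theta\in\mathcal H_\infty^{d\times v}$ and $\Theta\Theta^*=I$ almost everywhere on the imaginary axis. If the subspace is invariant under $f\mapsto\overline{f(\bar s)}$, then $\Theta$ can be taken real.

## III. The Platoon Control Problem

Vehicle $k$, $0\le k\le n$, has position $y_k=G_k(u_k+w_k)$. The leader's command is included in $w_0$, so $u_0=0$. The spacing errors are
$$z_k=y_{k-1}-Hy_k,\qquad H=1+hs,\quad h>0 .$$

**Assumption III.1.** We have $G_k=\Phi_kG_\wp$ with $G_\wp=e^{-\phi s}/s^2$. The factors $\Phi_k$ are known, and $\Phi_k$, $\Phi_k^{-1}$ are stable with uniformly bounded norms. The link latency satisfies $0<\theta\le\phi$.

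Replacing $u_k,w_k$ by $\Phi_ku_k,\Phi_kw_k$, we take $\Phi_k=1$. Let $T$ be the $n\times n$ matrix with $H$ on the diagonal and $-1$ on the subdiagonal, so that $(T^{-1})_{kj}=H^{-(k-j+1)}$ for $k\ge j$. Then
$$z=\nu-Gu,\qquad G=TG_\wp,\qquad \nu_k=G_\wp(w_{k-1}-Hw_k). \tag{2}$$

**Definition III.2.** A *relay controller of width $m$* has the form
$$\begin{bmatrix}u_k\\ \chi_k\end{bmatrix}=\mathcal K_k\begin{bmatrix}z_k\\ e^{-\theta s}\chi_{k-1}\end{bmatrix},\qquad \chi_0=0,$$
where each $\mathcal K_k$ is proper and each message $\chi_k$ has at most $m$ scalar components. It is *stabilizing* if the maps from $w$, and from additive errors on $\nu$ and on the messages, to $z,u,\chi$ are stable.

Write $u=Kz$ and $S=(I+GK)^{-1}$. We measure the entries of $S$ by the *leakages*
$$\lambda_{kj}=\|G_\wp S_{kj}\|,\qquad 1\le j\le k\le n .$$
Thus $\lambda_{k1}=\|T_{z_kw_0}\|$ is the gain from the leader to the $k$-th gap. In general, $\lambda_{kj}$ is the gain to the $k$-th gap when the vehicle in front of $j$ acts as a leader and transmits nothing. This is how [1] handles the loss of a link.

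**Definition III.3.** A *design* is a sequence of stabilizing relay controllers, one for each $n$, with widths $m(n)$.

- It has *rate* $\rho\in(0,1)$ if $\lambda_{kj}\le C\rho^{k-j}$ for some $C$.
- It has *exponent* $a\in(0,1]$ if $\lambda_{kj}\le Ce^{-c(k-j)^a}$ for some $C,c>0$.

## IV. Main Result

Assumption III.1 is in force throughout. Put
$$\rho_\star=\frac\theta h\,e^{1-\theta/h}\quad\text{if }h>\theta,\qquad \rho_\star=1\quad\text{if }h\le\theta .$$

**Theorem IV.1.**

**(A)** No design, of any width, satisfies $\lambda_{k1}\le C\rho^k$ with $\rho<\rho_\star$.

**(B)** If $h>\theta$, some design has rate $\rho_\star$. For each integer $q\ge1$ with $\rho_\star(h/\theta)^{1/q}<1$, some design has rate $\rho_\star(h/\theta)^{1/q}$ and width $m(n)\le2(q+1)(1+\log_2n)+2$.

**Theorem IV.2.** Let $h>\theta$.

**(A)** For each $a\in(0,1/3)$ there are stable filters $K_f,K_0$ such that the width-one law
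$$u_k=K_fe^{-\theta s}u_{k-1}+K_0z_k \tag{3}$$
is a design with exponent $a$.

**(B)** For $a\in[1/3,1]$, some design has exponent $a$ and width $O(m_a(n))$, where
$$m_a(n)=\begin{cases}\log^*n,& a=1/3,\\ \log\log n,&1/3<a<1,\\ \log n,&a=1.\end{cases}$$

**(C)** Every design with exponent $a\in[1/3,1]$ has $m(n)\ge c\,m_a(n)$ for all large $n$.

**Remark IV.3.** To keep all spacing errors at zero, vehicle $k$ must follow the leader through $H^{-k}$. The impulse response of this filter is a gamma density with mean $kh$. The Chernoff bound on its mass before time $k\theta$, roughly when the news arrives, is $\rho_\star^k$. Theorem IV.1(A) says that no reshaping of the motion by the intermediate vehicles improves this rate.

In the proofs we rescale time so that $h=1$, which changes the leakages by a constant factor. We use
$$M=s^2/H^2,\qquad N=G_\wp M=e^{-\phi s}/H^2,\qquad \gamma(s)=|H(s)|e^{-\theta\operatorname{Re}s}.$$
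Note that $\|M\|$, $\|N\|$ and $\|HN\|$ are at most $1$.

## V. Performance Limits of Relay Controllers

### A. Structural Properties

Let $Y=G_\wp KS$. Since $S=I-TY$, we have
$$Y_{kj}=H^{-(k-j+1)}A_{kj},\qquad A_{kj}=1-\sum_{l=0}^{k-j}H^lS_{j+l,j}. \tag{4}$$

**Lemma V.1.** For a relay controller of width $m$, the matrices $S$ and $Y$ are lower triangular, and the following hold.

**(A)** $S_{kj}$ has delay $(k-j)\theta$, and $Y_{kj}$ has delay $\phi+(k-j)\theta$.

**(B)** Every cut block of $Y$ has rank at most $m+1$.

**(C)** Fix $j$. Suppose that $\lambda_{kj}\le\epsilon_{k-j}$ for all $k\ge j$, with $B=1+\sum_l\epsilon_l<\infty$. Then on $\mathbb C_+$,
$$|S_{kj}|\le\epsilon_{k-j}|s|^2e^{-(k-j)\theta\operatorname{Re}s},\qquad |Y_{kj}/H|\le Be^{-(k-j)\theta\operatorname{Re}s}.$$

*Proof.* (A) Let $\Lambda=\operatorname{diag}(e^{k\theta s})$. By Definition III.2, $\Lambda K\Lambda^{-1}$ is lower triangular and proper. Because $\phi\ge\theta$, the matrix $\Lambda G\Lambda^{-1}$ tends to zero uniformly as $\operatorname{Re}s\to\infty$. Hence $\Lambda S\Lambda^{-1}$ and $\Lambda KS\Lambda^{-1}$ are lower triangular and proper.

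(B) If $\nu_k=0$ for $k>v$, the vehicles behind $v$ are driven only by $G_\wp u_v$ and $\chi_v$. The cut block therefore factors through $m+1$ signals.

(C) The first bound is (1) applied to $G_\wp S_{kj}$. By (4),
$$Y_{kj}/H=H^{-(k-j+2)}-\sum_{i=j}^kH^{-(k-i)}M\,S_{ij}/s^2 .$$
This function is stable with norm at most $B$, so (1) gives the second bound. ∎

**Proposition V.2.** If a relay controller makes $S$ diagonal, then $\lambda_{11}\ge\tau^2/\sqrt{20}$, where $\tau=\phi+(n-1)\theta$.

*Proof.* By (4), $1-S_{11}=H^nY_{n1}$, and this has every delay smaller than $\tau$. So $S_{11}/s^2$ acts as a double integrator on $[0,\tau]$. The indicator function of that interval has energy $\tau$ and produces output energy at least $\int_0^\tau(t^2/2)^2dt=\tau^5/20$. ∎

### B. The Optimal Rate

*Proof of Theorem IV.1(A).* Suppose that $\lambda_{k1}\le C\rho^k$ with $\rho<\rho_\star$. Elementary calculus gives $\sup_{s>0}\gamma(s)=1/\rho_\star$. Hence the open set $\Omega=\{s\in\mathbb C_+:\rho\gamma(s)<1\}$ contains the whole positive real axis.

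Let $A^{(n)}$ be the function $A_{n1}$ for the platoon of length $n$. By (4) and Lemma V.1(C),
$$|A^{(n)}-1|\le\frac{C|s|^2}{1-\rho\gamma},\qquad |A^{(n)}|\le B|H|^2\gamma^{n-1}\qquad\text{on }\Omega .$$
By the first bound and Montel's theorem, a subsequence converges to an analytic function $A$ on $\Omega$, and $A(s)\to1$ as $s\downarrow0$. By the second bound, $A(s)=0$ for all large real $s$, where $\gamma<1$. The identity theorem then forces $A=0$ on $(0,\infty)$, a contradiction. ∎

### C. The Number of Signals

At low frequencies, a distant column of $Y$ is nearly proportional to the vector $(H^{-k})_k$. At large real $s$, causality makes every column decay faster than this vector. We use the mismatch to show that a sufficiently distant column is independent of the nearer ones.

Assume that $\lambda_{kj}\le C_0e^{-c_0(k-j)^a}$ with $a\in[1/3,1]$. Put $v=\lfloor n/2\rfloor$ and, for $1\le x,y\le v$,
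$$W_{xy}=\frac{Y_{v+x,\,v+1-y}}{BH}=B^{-1}H^{-(x+y+1)}A_{v+x,\,v+1-y}. \tag{5}$$
By Lemma V.1, $W$ has rank at most $m+1$, and $|W_{xy}|\le e^{-x\theta\operatorname{Re}s}$ on $\mathbb C_+$.

Fix $\kappa\in(0,1/2]$ such that $8\kappa^2\le c_0$ and $8\kappa^2C_0\sum_{l\ge0}e^{-c_0l^a/4}\le1$. For integers $\ell\ge1$, define
$$\Omega_\ell=\{s:\ 0<\operatorname{Re}s\le\kappa^2\ell^{a-1},\ |\operatorname{Im}s|\le\kappa\ell^{(a-1)/2}\}.$$
On $\Omega_\ell$ we have $|s|\le2\kappa$ and $\log|H|\le2\kappa^2\ell^{a-1}$. Hence $|H|^l\le e^{c_0l^a/2}$ for $l\le2\ell$. For $x\le\ell\le v$ and $j=v+1-\ell$, equation (4) and Lemma V.1(C) now give
$$|A_{vj}|\ge\tfrac12,\qquad |A_{v+x,j}-A_{vj}|\le e^{-c_0\ell^a/4}\qquad\text{on }\Omega_\ell. \tag{6}$$

Fix a closed disc $\mathbb D\subset\{\operatorname{Re}s\ge2\}$ with real center, on which $\gamma\le e^{-1}$. For an integer $L\ge1$, call a minor $\Delta$ of $W$ of order $d$ *$L$-good* if its row indices are at most $L$ and
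$$(d+1)!\le e^L,\qquad \max_{\mathbb D}|\Delta|\ge e^{-L}.$$
The empty minor, which equals $1$, is $1$-good.

**Lemma V.3.** There are integer constants $C_1,C_2\ge3$ with the following property. Put
$$P(L)=\lceil C_1L^{2/(3a-1)}\rceil\ \text{ if }a>1/3,\qquad P(L)=\lceil e^{C_1L}\rceil\ \text{ if }a=1/3 .$$
If $W$ has an $L$-good minor of order $d$ and $P(L)\le v$, then it has a $C_2P(L)$-good minor of order $d+1$.

*Proof.* Write $P=P(L)$ and note that $P\ge3L$.

*Step 1: an auxiliary determinant.* Border the matrix of the good minor $\Delta$ with row $3L$ of $W$ and with the column $(H^{-x})_x$. Let $D$ be the resulting determinant. Then $\|D\|\le(d+1)!\le e^L$.

Choose $s_0\in\mathbb D$ with $|\Delta(s_0)|\ge e^{-L}$. At this point $|W_{3L,y}|\le|H|^{-3L}e^{-3L}$, and each cofactor has modulus at most $d!$. Expansion along the new row gives
$$|D(s_0)|\ge|H(s_0)|^{-3L}(e^{-L}-e^{-2L})\ge e^{-CL}.$$

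*Step 2: passing to low frequencies.* Let $\xi=\kappa^2P^{a-1}\le1/4$. Apply (F1) to $e^{-L}D$ at $s_0$. The kernel is bounded below for $|\omega|\le1$, so
$$\int_{-1}^1\log\frac{e^L}{|D(\xi+\mathrm i\omega)|}\,d\omega\le C_3L. \tag{7}$$
The integrand is nonnegative, and $C_3$ does not depend on $C_1$.

Call an integer $\ell$ *eligible* if $3L\le\ell\le P$ and $c_0\ell^a/8\ge L+2$. We claim that, if $C_1$ is large enough, there are an eligible $\ell$ and a point $s_1\in\Omega_\ell$ with
$$\operatorname{Re}s_1=\xi,\qquad |D(s_1)|\ge e^{-c_0\ell^a/8}. \tag{8}$$
Otherwise, for every eligible $\ell$, the integrand in (7) is at least $c_0\ell^a/8$ on $|\omega|\le\kappa\ell^{(a-1)/2}$.

- If $a>1/3$, then $\ell=P$ is eligible for large $C_1$, because $P^a\ge C_1^aL$. The integral is then at least $\kappa c_0P^{(3a-1)/2}/4\ge\kappa c_0C_1^{(3a-1)/2}L/4$.
- If $a=1/3$, each eligible $\ell=8^i$ contributes at least $\kappa c_0/16$ from the interval $[\kappa2^{-i-1},\kappa2^{-i}]$. There are at least $C_1L/\log8-C\log(2L)$ such values of $i$.

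In both cases a large $C_1$ contradicts (7), which proves the claim.

*Step 3: using a true column.* Replace the column $(H^{-x})_x$ by column $\ell$ of $W$, and call the new determinant $\Delta'$. With $j=v+1-\ell$, equations (5) and (6) give
$$\big|BH^{\ell+1}\Delta'-A_{vj}D\big|\le(d+1)!\,e^{-c_0\ell^a/4}\le e^{-2}e^{-c_0\ell^a/8}\quad\text{at }s_1 .$$
Together with (6), (8) and $|H(s_1)|^{\ell+1}\le e^{c_0\ell^a}$, this yields $|\Delta'(s_1)|\ge e^{-CP^a}$. In particular the columns are distinct, so $\Delta'$ is a minor of $W$ up to sign.

Apply (F2) to $e^{-L}\Delta'$. Since $L\le CP^a$,
$$\log\max_{\mathbb D}|\Delta'|\ge-CP^a/\xi\ge-C_2P$$
for a suitable $C_2$. Finally, the row indices are at most $3L\le P$, and $(d+2)!\le2((d+1)!)^2\le e^{3L}\le e^P$. ∎

*Proof of Theorem IV.2(C).* Set $L_0=1$ and $L_{d+1}=C_2P(L_d)$. If $L_{m+2}\le v$, Lemma V.3 produces a nonzero minor of order $m+2$, contradicting the rank bound. Hence $\lfloor n/2\rfloor<L_{m+2}$. For $d\ge1$ the recursion gives

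- $L_d\le C^d$ if $a=1$;
- $\log L_d\le C^d$ if $1/3<a<1$;
- $\log^*L_d\le Cd$ if $a=1/3$.

The three lower bounds follow. ∎

## VI. Controller Design under Communication Delays

From now on $\theta<h=1$. Put $\sigma=1/\theta-1$, so that $H(\sigma)=1/\theta$ and $\rho_\star=\theta e^{\sigma\theta}$. On the imaginary axis we write
$$\mu=|M(\mathrm i\omega)|=\frac{\omega^2}{1+\omega^2}=1-|H(\mathrm i\omega)|^{-2}.$$

### A. The Local Loop and Delayed Approximants

Take $K_0=\kappa_0(1+2\phi s)/H$ and $S_0=(1+HG_\wp K_0)^{-1}$, with $\kappa_0>0$ small. Any zero of $s^2+\kappa_0(1+2\phi s)e^{-\phi s}$ in the closed right half-plane is $O(\sqrt{\kappa_0})$. The two zeros near the origin are $\pm\mathrm i\sqrt{\kappa_0}-\kappa_0\phi/2+O(\kappa_0^{3/2})$, which lie in the left half-plane. We may therefore fix $\kappa_0$ so that $S_0/M$ is stable.

Let $f$ be the Laplace transform of a nonnegative measure on $[0,\infty)$, convergent on $\mathbb C_+$. Let $\pi_\tau f$ be the transform of the restriction of that measure to $[0,\tau)$. Then
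$$\|\pi_\tau f\|\le e^{\sigma\tau}f(\sigma),\qquad f-\pi_\tau f\ \text{ has delay }\tau. \tag{9}$$

For $\alpha\ge0$ and $0<\beta<1$, let $\psi(s)=\exp(-\alpha(\sigma/s)^\beta)$. Then $\|\psi\|\le1$ and
$$|\psi(\mathrm i\omega)|=\exp\!\big(-\alpha\cos(\pi\beta/2)\,(\sigma/|\omega|)^\beta\big). \tag{10}$$
The functions $1/H$ and $1/M=(1+1/s)^2$ are transforms of nonnegative measures. So is $1/\psi-1$, by its expansion in powers of $s^{-\beta}$. For an integer $p\ge0$ we can thus define
$$F_{p,\tau}=H^{-p}-\psi M\,\pi_\tau\!\left(\frac{H^{-p}}{\psi M}\right).$$
By (9), $F_{p,\tau}$ is stable, has delay $\tau$, and satisfies
$$|F_{p,\tau}-H^{-p}|\le\frac{e^\alpha\,\theta^pe^{\sigma\tau}}{M(\sigma)}\,|\psi M|\qquad\text{on }\mathbb C_+. \tag{11}$$

### B. One Signal per Link

*Proof of Theorem IV.2(A).* Let
$$\Gamma_1=\frac{1+t_-s}{1+t_+s},\qquad t_\pm=\frac12\Big(\frac1{1-\theta}\pm(1-\theta)\Big),\qquad E_1=1-He^{-\theta s}\Gamma_1 .$$
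Since $t_+-t_-=1-\theta$ and $t_+^2-t_-^2=1$, the function $E_1$ vanishes to third order at $0$. Thus $|E_1|\le C|s|^3/|H|^2$ on $\mathbb C_+$. Also $|\Gamma_1(\mathrm i\omega)|^2=1-\omega^2/(1+t_+^2\omega^2)$, so $|\Gamma_1|\le1-2\delta\mu$ on the axis for some $\delta>0$.

Take $\beta=2a/(1-a)<1$ and $0<\alpha\le1$, and set
$$f=\frac{1/\psi-1}{M},\qquad E=\psi\,(E_1+M\pi_\theta f),\qquad \Gamma=\frac{1-E}{H}.$$
Then $\Gamma$ and $G_\wp E$ are stable, and $|G_\wp E|\le C|\psi|$. The identity
$$\Gamma=\psi e^{-\theta s}\Gamma_1+\psi M(f-\pi_\theta f)/H$$
shows that $\Gamma$ has delay $\theta$.

On the axis, $|1-\psi|\le\alpha(\sigma/|\omega|)^\beta$. Also $\|\pi_\theta f\|\le C\alpha$ by (9). Therefore
$$|\Gamma-e^{-\theta s}\Gamma_1|=\frac{|(1-\psi)E_1-\psi M\pi_\theta f|}{|H|}\le C\alpha\mu,$$
with $C$ independent of $\alpha$. Fix $\alpha$ so small that $|\Gamma|\le1-\delta\mu$.

The filter $K_f=e^{\theta s}(\Gamma-K_0G_\wp E)$ is stable because $\phi\ge\theta$. Substituting (3) into (2) gives
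$$u_k=\Gamma u_{k-1}+K_0S_0\nu_k,\qquad z_k=S_0\nu_k+G_\wp Eu_{k-1}. \tag{12}$$
Message errors enter through the stable filters $S_0K_f$ and $HG_\wp S_0K_f$, so the controller is stabilizing. We have $S_{jj}=S_0$. For $\ell=k-j\ge1$, on the axis,
$$|S_{kj}/M|=|G_\wp E\,\Gamma^{\ell-1}K_0S_0/M|\le C\exp(-c|\omega|^{-\beta}-\delta\ell\mu).$$
Splitting at $|\omega|=\ell^{-1/(2+\beta)}$ bounds this by $Ce^{-c\ell^{\beta/(2+\beta)}}=Ce^{-c\ell^a}$. Since $\lambda_{kj}\le\|S_{kj}/M\|$, the design has exponent $a$. ∎

### C. A Distributed Implementation

The next lemma reduces the remaining constructions to a matrix approximation problem.

**Lemma VI.1.** Let $Z$ be strictly lower triangular, with all cut blocks of rank at most $d$. Suppose that, for $k>j$, the entry $Z_{kj}$ has delay $\phi+(k-j)\theta$, and that $(Z_{kj}-H^{-(k-j-1)})/M$ is stable with norm at most $\epsilon_{k-j}$. Put $\epsilon_0=\|S_0/M\|$ and $\epsilon_{-1}=0$. Then a stabilizing relay controller of width $d+2$ achieves
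$$\lambda_{kj}\le\|S_{kj}/M\|\le\epsilon_{k-j}+\epsilon_{k-j-1}.$$

*Proof.* *Step 1: the target closed loop.* Define the lower triangular matrix $Y$ by $Y_{jj}=G_\wp K_0S_0=(1-S_0)/H$ and $Y_{kj}=Z_{kj}/H^2$ for $k>j$. Put $S=I-TY$. Then $S=-T(Y-T^{-1})$ and $\|H(Y-T^{-1})_{kj}/M\|\le\epsilon_{k-j}$, which gives the stated bound. It remains to realize this $S$.

Let
$$Q=Y/N-K_0S/M .$$
This matrix is stable and strictly lower triangular. For $k>j$ we have $S_{kj}=Y_{k-1,j}-HY_{kj}$. Since $\phi\ge\theta$, it follows that $Q_{kj}$ has delay $(k-j)\theta$. The same identity shows that the rows of the cut block of $Q$ at $v$ are combinations of the rows $k\ge v$ of $Y$, restricted to $j\le v$. Hence $\hat Q=\Lambda Q\Lambda^{-1}$ is stable, and its cut blocks have rank at most $d+1$.

*Step 2: the messages.* Let $\mathcal V_v$ consist of the vectors in $\mathcal H_2^{1\times v}$ that lie in the row space of the cut block of $\hat Q$ at $v$. Membership is expressed by the vanishing of bordered minors, which are linear equations with stable coefficients. So $\mathcal V_v$ is closed and invariant. By (F3), $\mathcal V_v=\mathcal H_2^{1\times d_v}\Theta_v$, where $d_v\le d+1$ because the rows of $\Theta_v$ are independent.

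If a stable row $\varrho$ lies in this row space, then $\varrho/H=f\Theta_v$ with $f\in\mathcal H_2^{1\times d_v}$. On the axis $|Hf|=|\varrho|$. Since $1/H$ is outer, $Hf$ is stable. Thus $\varrho$ is a stable combination of the rows of $\Theta_v$.

The first $k-1$ columns of $\Theta_k$, and of row $k$ of $\hat Q$, lie in the row space at $k-1$. Hence there are stable $\mathcal A_k,\mathcal B_k,\mathcal C_k$ with
$$\Theta_k=[\,\mathcal A_k\Theta_{k-1}\ \ \mathcal B_k\,],\qquad [\hat Q_{kj}]_{j<k}=\mathcal C_k\Theta_{k-1}.$$

*Step 3: the controller.* Vehicle $k$ transmits $\chi_k=(u_k,x_k)$, where
$$\begin{aligned}u_k&=K_0z_k+\mathcal C_ke^{-\theta s}x_{k-1},\\ r_k&=Mz_k-Nu_{k-1}+HNu_k,\\ x_k&=\mathcal A_ke^{-\theta s}x_{k-1}+\mathcal B_kr_k,\end{aligned}$$
and $x_0,x_n$ are empty. Since $N$ has delay $\theta$, this is a relay controller of width $d+2$.

By (2), $r=M\nu$. By induction, $x_k=\Theta_k\operatorname{col}(e^{-(k-j)\theta s}r_j)_{j\le k}$. Therefore $u=K_0z+QM\nu$. Together with (2), this has the unique solution $u=(Y/G_\wp)\nu$, $z=S\nu$.

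Message errors change $r$ and $x$ only through stable filters. Moreover,
$$z_k=S_0\nu_k+G_\wp S_0\big(u_{k-1}-H\mathcal C_ke^{-\theta s}x_{k-1}\big),$$
with $x_{k-1}$ as received, and $HG_\wp S_0$ is stable. Induction on $k$ shows that the controller is stabilizing. ∎

### D. A Multiscale Design

Fix an integer $q\ge1$ and scales $1=b_0<b_1<\cdots$, each dividing the next. The *blocks of level $i$* are the consecutive intervals of $b_i$ positive integers, starting from $1$. A block of length $b$ ending at $g$ is *remote from $k$* if $k-g\ge q(b-1)$. Every singleton $\{j\}$ with $j\le k$ is remote from $k$. Remoteness passes to sub-blocks and persists as $k$ increases.

For $j\le k<n$, put $\ell=k-j$ and take the largest block that contains $j$ and is remote from $k$. Let $b$ be its length and $g$ its end. Write $k-g=tb+p$ and set
$$Z_{k+1,j}=H^{-(g-j)}\,F_{b,\,b\theta}^{\,t}\,F_{p,\,\phi+(p+b)\theta}. \tag{13}$$
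We use two versions of this formula.

- **Geometric:** $b_i=2^i$, $t=0$ and $\psi=1$.
- **Stretched:** $t\ge0$ is determined by $q(b-1)\le p<q(b-1)+b$. The function $\psi$ has parameters $\alpha=\frac b2\log(1/\rho_\star)$ and $\beta=1-\frac1{2b}$.

In both versions, (13) has delay $\phi+(k-g+b)\theta\ge\phi+(k+1-j)\theta$, as Lemma VI.1 requires.

**Lemma VI.2.** In both versions, the cut blocks of $Z$ have rank at most $2(q+1)\,\#\{i:b_i\le n\}$.

*Proof.* Consider the cut at $v$, whose rows correspond to $k\ge v$. Group the columns $j\le v$ by the smallest block $J\ni j$ that is not remote from $v$. If $J$ has level $i+1$, then $b_i\le v$, and the end of $J$ lies in
$$\big(v-q(b_{i+1}-1),\ v+b_{i+1}-1\big].$$
So there are at most $q+1$ groups per level. It suffices to show that each group has rank at most two.

If $J$ is remote from $k$, all columns of the group use the same block in (13). The row is then a multiple of $(H^j)_j$.

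Otherwise each column uses its own block of level $i$, with end $g(j)$. In the stretched version, $p$ is the same for all these columns. The row is then a multiple of the fixed vector
$$\Big(H^{j-g(j)}F_{b_i,\,b_i\theta}^{(\bar g-g(j))/b_i}\Big)_j,\qquad \bar g=\max_jg(j).$$
In the geometric version, the group consists of at most two blocks of level $i$, and on each of them every row is a multiple of $(H^j)_j$. ∎

*Proof of Theorem IV.1(B).* In the geometric version, $q(b-1)\le p\le\ell\le p+b-1$. By (11),
$$\|(Z_{k+1,j}-H^{-\ell})/M\|\le C\theta^pe^{\sigma\theta(p+b-1)}=C\rho_\star^{p+b-1}\theta^{-(b-1)}\le C(\rho_\star\theta^{-1/q})^\ell .$$
Lemmas VI.1 and VI.2 give the stated rate and width. If only singletons are used, then $b=1$, $p=\ell$, and the bound is $C\rho_\star^\ell$. Lemma VI.1 with $d=n$ then gives rate $\rho_\star$. ∎

*Proof of Theorem IV.2(B).* The case $a=1$ follows from Theorem IV.1(B). For $a<1$, use the stretched version, with $q$ so large that $\rho_\star^q\le\theta$, and with scales
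$$b_{i+1}=b_i\lceil2b_i^{1/a-1}\rceil\ \text{ if }a>1/3,\qquad b_{i+1}=2^{b_i}\ \text{ if }a=1/3 .$$
The number of scales up to $n$ is $O(m_a(n))$. By Lemmas VI.1 and VI.2, it remains to prove
$$\|(Z_{k+1,j}-H^{-\ell})/M\|\le Ce^{-c\ell^a}. \tag{14}$$

By (11) and the choice of $q$, each factor $F$ in (13) differs from the corresponding power of $H^{-1}$ by at most $\eta|\psi M|$, where $\eta=C\rho_\star^{b/2}$. Telescoping the product shows that the quotient in (14) is stable. We may thus estimate it on the axis.

Choose $\delta\in(0,1/4]$ with $e^{(q+3)\delta}\le\rho_\star^{-1/4}$. For all $b$ above some constant $b_*$ we have $\eta e^{2\delta b}\le\delta b$, and then
$$|F_{b,b\theta}|\le e^{-b\mu/2}+\eta\mu\le e^{-2\delta b\mu}(1+\eta e^{2\delta b}\mu)\le e^{-\delta b\mu}.$$

If $b=b_i$, maximality of the block gives $\ell<(q+1)b_{i+1}$. Entries with $b\le b_*$ therefore have bounded $\ell$ and are covered by the constant in (14). For the other entries, use $t\le\ell$ and $(t-1)b\ge\ell-(q+3)b$. Telescoping gives
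$$\frac{|Z_{k+1,j}-H^{-\ell}|}{\mu}\le(t+1)(1+\eta)\,\eta\,|\psi|\,e^{-\delta(t-1)b\mu}\le C(\ell+1)\,\rho_\star^{b/4}\,|\psi|\,e^{-\delta\ell\mu}. \tag{15}$$

If $a>1/3$, then $\ell<3(q+1)b^{1/a}$. Hence $\rho_\star^{b/4}\le e^{-c\ell^a}$, and (14) follows.

If $a=1/3$, then $\ell<(q+1)2^b$, so $\ell^{\beta/3}=\ell^{1/3}\ell^{-1/(6b)}\ge c\ell^{1/3}$. Also
$$\alpha\cos(\pi\beta/2)\ge\alpha(1-\beta)=\tfrac14\log(1/\rho_\star).$$
For $|\omega|\le\sigma\ell^{-1/3}$, equation (10) now gives $|\psi|\le e^{-c\ell^{1/3}}$. For all other $\omega$ we have $\ell\mu\ge c\ell^{1/3}$. So (15) again implies (14). ∎

**Corollary VI.3.** For every design constructed above, $\|S_{kj}\|$ and $\|T_{z_kw_j}\|$ obey the stated decay bound for $\lambda_{kj}$, up to a constant factor. The norm $\|T_{zw}\|$ and the gains $\|T_{u_kw_j}\|$ are bounded independently of $n$.

*Proof.* The constructions bound $\|S_{kj}/M\|$. By (2), $T_{z_kw_j}=N(S_{k,j+1}-HS_{kj})/M$, where entries outside the matrix are zero. The decay bounds are summable, so the Schur test bounds $\|T_{zw}\|$. The same identity with $KS$ in place of $S$ gives $T_{u_kw_j}$. The entries of $KS/M$ are uniformly bounded, by (12) or by $KS/M=Y/N$. ∎

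## VII. Comparison with State-of-the-Art

### A. Exact Cancellation and Delay Compensation

Exact cancellation of downstream errors is obtained in [1] and, with a transmitted leader state, in [7]. The harmful effect of relaying the leader's state was analyzed for particular architectures in [8]. Wijnbergen, de Haan and Lefeber [9] show that delays obstruct exact tracking of the usual headway policy, and they modify the policy to restore it; see also [10]. We keep the policy and optimize the spatial decay of the error.

As we read it, the synchronization in [1, Sec. VI] produces $e^{-\theta s}u_k$ on board vehicle $k$, whereas the next stage presumes that $u_k$ itself is transmitted. Proposition V.2 shows that no relay implementation can keep $S$ diagonal with gains independent of $n$. This does not affect the delay-free results of [1], or a broadcast that reaches all vehicles in one hop.

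### B. CACC and Multiple Predecessors

Consider a stabilizing law of the CACC form (3) with fixed stable rational filters, as in [4]. It satisfies (12) with $E=S_0(1-HK_fe^{-\theta s})$, which vanishes only to finite order at $0$. Since $\Gamma(0)=1$, evaluation at $\omega=1/k$ shows that $\lambda_{k1}$ decays at best polynomially. Theorem IV.2(A) improves on this with the same single signal.

Suppose instead that each vehicle hears a fixed number $r$ of predecessors after a latency $\theta$, each sending $m$ signals. This scheme is a relay controller with latency $\theta/r$ and width $rm$, so it cannot reach exponent $1/3$. Thus the conclusion of [1] about further predecessors survives in one sense: no fixed number of signals attains an exponent that one signal cannot. A logarithmic number, however, gives geometric decay.

### C. Related Methods

Middleton and Braslavsky [3] use logarithmic integrals, and Farnam and Sarlette [11] use finite propagation speed, to prove string instability. Vector messages with identical controllers are studied in [12], again with boundedness as the goal. The relation between communication speed and exact disturbance localization is central to system level synthesis [13]. We know of no earlier determination of the optimal decay, or of the message sizes it requires.

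Several of our tools are borrowed. Truncating impulse responses is standard in dead-time compensation [14]. The correspondence between cut ranks and interconnection dimensions comes from semiseparable realization theory [15], used for distributed control in [16]. Rank also counts messages in [17]. Grouping distant sources into blocks is the idea of the fast multipole method [18].

## VIII. A Numerical Example

Take $\theta=0.03$ s and $\phi=0.1$ s, as in the example of [1]. If $S$ is diagonal, Proposition V.2 bounds $\lambda_{11}$ below by about $0.014\ \mathrm s^2$ for $n=6$, and by about $2.1\ \mathrm s^2$ for $n=100$. With gains bounded uniformly in $n$, the optimal rates are as follows.

| $h$ [s] | 0.06 | 0.15 | 0.30 | 0.60 |
|---|---|---|---|---|
| $\rho_\star$ | 0.824 | 0.445 | 0.246 | 0.129 |

For $h=0.3$ s, the choice $q=4$ gives a rate of about $0.44$ with logarithmic width. These values are evaluations of the formulas, not simulations.

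## IX. Conclusions

For unidirectional LTI controllers under Assumption III.1, relay latency prevents the elimination of the accordion effect with gains independent of the platoon length. When $h>\theta$, the effect can still be confined geometrically, at best at the rate $(\theta/h)e^{1-\theta/h}$. The number of signals needed per link passes from one, through $\log^*n$ and $\log\log n$, to $\log n$ as the required decay becomes faster.

Our constructions use exact vehicle models and irrational filters, and their constants are not optimized. We have not studied robustness to model error or the growth of message noise with $n$. The lower bounds do not address bidirectional, time-varying or nonlinear schemes.
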